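# Learning Positive Functions: Which Links and Kernels Make Every Stationary Point Near-Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive function is often learned by writing it as $h(\theta)$, with $h$ a link function and $\theta$ in a reproducing kernel Hilbert space (RKHS). This turns convex objectives into nonconvex ones. For smooth increasing links onto $(0,\infty)$ and universal kernels on an infinite compact metric space, we determine exactly when the nonconvexity is harmless. Add a suitably centered RKHS penalty of weight $\lambda$. Then all stationary points, for all convex objectives, are within $O(\lambda)$ of any regular positive competitor **if and only if the link is convex and log-concave and the kernel is Markov**. The first-order Sobolev and Laplace kernels on an interval qualify, while the Gaussian kernel fails on a three-point least squares problem.

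For softplus with a Markov kernel, and for the exponential link with the Sobolev kernel under a coercivity condition, we deduce that pseudo mirror descent with vanishing weight decay converges globally. Given smoothness and a positive minimizer in the RKHS, the rate is $O(1/k)$ and a variance-reduced version needs $O(\varepsilon^{-2})$ samples. No Polyak-Łojasiewicz condition is needed. For independent Hawkes paths with positive Sobolev triggering functions, every stationary point of the penalized softplus likelihood attains the minimax rate.

## 1 Introduction

Intensities, densities and triggering functions must be positive, and in a function space this is an infinite family of constraints. A link function removes all of them at once. The accepted price is the loss of convexity and of the guarantees that come with it.

Yang, Wang, Kiyavash and He [2019] proposed pseudo mirror descent to avoid that price. However, with a pointwise mirror map and a kernel-embedded pseudo-gradient, their method is RKHS gradient descent through a link (Section 2). Both approaches therefore depend on one question: *for which links and kernels can local optimization be trusted on every convex objective?*

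### 1.1 Guarantees for Positive Functions: Existing Results

**Pseudo mirror descent.** The global rates of Yang et al. [2019] assume a generalized Polyak-Łojasiewicz (PL) inequality, and convergence for Hawkes processes is left unproved. The sparse and second-order variants of Chakraborty et al. [2022] also assume a PL condition.

**Convex formulations.** Positive semidefinite models [Marteau-Ferey et al., 2020] preserve convexity but optimize over a matrix cone. Some links preserve convexity of particular objectives. Paninski [2004] showed that a convex, log-concave link applied to the whole intensity gives a concave point process log-likelihood. This covers neither least squares nor a link applied to a triggering function.

**Hidden convexity.** Gradient methods converge globally after a change of variables with a Lipschitz inverse [Fatkhullin et al., 2024]. No link from $\mathbb R$ onto $(0,\infty)$ has such an inverse.

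**Guarantees for stationary points.** Loh and Wainwright [2015] and Elsener and van de Geer [2019] control stationary points under curvature conditions on the risk. Agarwal et al. [2021] show that a log barrier makes approximate stationary points of tabular softmax policy optimization near-optimal. The centering of our penalty plays a similar role. The new difficulty is that a kernel couples the values of $\theta$ at different points.

### 1.2 Our Contribution

Theorem 2 answers the question above with a necessary and sufficient condition, for increasing links and universal kernels. The condition on the link is Paninski's, although the objective is now nonconvex. The condition on the kernel is the Markov property of potential theory [Beurling and Deny, 1959]. To our knowledge, neither direction was known.

For the exponential and softplus links we extend the guarantee to approximate stationary points (Theorem 5). This gives global rates for smooth objectives (Theorems 7 and 8) and guarantees for Hawkes processes observed through independent paths (Section 3). Our algorithm adds weight decay to that of Yang et al.; we make no claim about the iteration without it.

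## 2 Learning Positive Functions through a Link

Let $\Omega$ be an infinite compact metric space and $\nu$ a Borel probability measure with full support. Write $\|\cdot\|_2$ for the $L_2(\nu)$ norm, and $\mathcal P$ for the strictly positive continuous functions with the uniform norm. An *objective* is a convex, Fréchet differentiable $f:\mathcal P\to\mathbb R$.

**Kernels.** Throughout, $K$ is a continuous kernel whose RKHS $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ is dense in $C(\Omega)$. The Gram matrix $K_S$ of each finite $S\subset\Omega$ is then invertible, and we set $A_S=K_S^{-1}$. With $\kappa^2=\max_sK(s,s)$ we have $\|u\|_\infty\le\kappa\|u\|$. The embedding $K\psi=\int K(\cdot,s)\psi(s)\,d\nu(s)$ satisfies $\langle K\psi,u\rangle=\int\psi u\,d\nu$.

**Links.** A *link* is a $C^2$ bijection $h:\mathbb R\to(0,\infty)$ with $h'>0$. For $\lambda>0$ and an *anchor* $m\in\mathcal H$, define
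$$F(\theta)=f(h(\theta)),\qquad G_\lambda(\theta)=F(\theta)+\frac\lambda2\|\theta-m\|^2 .$$
Gradients are taken in $\mathcal H$. Our standard anchors are $m_b=b\,K1$ for $b>0$.

If a mirror map satisfies $\nabla\Phi^*=h$, then $F$ is the dual objective $f_\Phi$ of Yang et al., and $\nabla F$ is the kernel-embedded pseudo-gradient of their Example 2. Their update is thus $\theta\leftarrow\theta-\eta\nabla F(\theta)$.

**Competitors.** For $B\ge1$, let
$$\mathcal Y_B=\{y\in\mathcal H:\|y\|\le B,\ y\ge1/B\},\qquad \mathcal Y_B^\circ=\{y=K\psi:|\psi|\le B,\ y\ge1/B\}.$$
Only $0$ is orthogonal to all $K\psi$ with $\psi$ bounded. Hence the union over $B$ of either class is dense in $\mathcal P$.

### 2.1 Markov Kernels and the Characterization

**Definition 1** (Markov kernel). *$K$ is Markov if every $A_S$ has nonpositive off-diagonal entries and nonnegative row sums.*

**Example 1** (Kernels). Let $s_1<\dots<s_n$ lie in $[0,1]$. The *Sobolev kernel* $1+\min\{s,t\}$ used by Yang et al. has $\|u\|^2=u(0)^2+\int u'^2$. It is Markov because
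$$u^\top A_Su=\frac{u_1^2}{1+s_1}+\sum_i\frac{(u_{i+1}-u_i)^2}{s_{i+1}-s_i}.$$
The Laplace kernel $e^{-|s-t|}$ is also Markov. Put $\rho_i=e^{s_i-s_{i+1}}$ and $\rho_0=\rho_n=0$. Then $A_S$ is tridiagonal, with off-diagonal entries $-\rho_i/(1-\rho_i^2)$ and row sums $(1+\rho_{i-1})^{-1}+(1+\rho_i)^{-1}-1\ge0$. Block-diagonal sums of Markov kernels are Markov. On intervals and their finite disjoint unions, we take $\nu$ to be normalized Lebesgue measure.

**Example 2** (Links). The exponential and the softplus $\log(1+e^t)$ are convex and log-concave. The link $(t+\sqrt{t^2+4})/2$ has a polynomial left tail, so it is not log-concave.

Call $y\in\mathcal P$ *matched* if there are an anchor $m$ and a constant $C$ such that $f(h(\theta))\le f(y)+C\lambda$ for every objective $f$, every $\lambda>0$ and every strict local minimizer $\theta$ of $G_\lambda$. Global minimizers satisfy this inequality whenever $h^{-1}(y)\in\mathcal H$. The definition asks the same of local ones.

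**Theorem 2** (Characterization). *For a link $h$ and a kernel $K$ as above, the following are equivalent.*

*(a) $h$ is convex and log-concave, and $K$ is Markov.*

*(b) For each $B\ge1$ there are $b_0$ and $C$ with the following property. For every anchor $m_b$ with $b\ge b_0$, every objective $f$, every $\lambda>0$ and every stationary point $\theta$ of $G_\lambda$,*
$$f(h(\theta))\le\inf_{y\in\mathcal Y_B^\circ}f(y)+Cb^2\lambda .$$

*(c) The matched functions are dense in $\mathcal P$.*

The proof is in Appendix B. The constants in (b) do not depend on $f$ at all, so the bound applies directly to empirical objectives. The implication (c)$\Rightarrow$(a) shows that a failure of (a) cannot be repaired by changing the anchor or by avoiding saddle points.

Letting $B\to\infty$ in (b), and using continuity of $f$, gives the following.

**Corollary 3.** *Assume (a) and fix an objective $f$. Let $b_n\to\infty$ and $b_n^2\lambda_n\to0$. If $\theta_n$ is any stationary point of $G_{\lambda_n}$ with anchor $m_{b_n}$, then $f(h(\theta_n))\to\inf_{\mathcal P}f$.*

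The necessity in Theorem 2 concerns all objectives at once, and a particular objective may still be well behaved. For differentiable stationary kernels such as the Gaussian, however, one fixed quadratic already fails (Appendix C).

**Proposition 4.** *Let $\Omega=[0,1]$ and $K(s,t)=k(|s-t|)$, where $k\in C^1[0,1]$ and $k'(0)=0$. Let $h$ be the exponential or softplus. There are distinct points $s_1,s_2,s_3$ such that*
$$f(x)=\tfrac12\big[(x(s_1)-1)^2+x(s_2)^2+(x(s_3)-1)^2\big]$$
*has the following property. For every fixed anchor and all small $\lambda$, $G_\lambda$ has a local minimizer $\theta_\lambda$, and $f(h(\theta_\lambda))\to1/2$ as $\lambda\to0$, although $\inf f=0$.*

The cause is extrapolation. Fitting the zero at $s_2$ drives $\theta(s_2)$ down, and a smooth kernel drives $\theta(s_3)$ down further. There $h'$ is too small for the data to pull it back.

### 2.2 Pseudo Mirror Descent with Decay: Algorithm and Theory

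Algorithms reach only approximate stationary points. The next theorem covers these, and also allows a whole RKHS ball of competitors.

**Theorem 5.** *Let $K$ be Markov and $h$ the exponential or softplus. For each $B\ge1$ there are $b$ and $C$ such that the following holds with anchor $m_b$. For every objective $f$, $\lambda>0$ and $y\in\mathcal Y_B$, if $\|\nabla G_\lambda(\theta)\|\le\lambda$ and $x=h(\theta)$, then*
$$f(x)+\lambda\Gamma\le f(y)+C\lambda,\qquad \Gamma=\begin{cases}\|\sqrt{y/x}-1\|^2&\text{(exponential)},\\ \|\theta\|^2/(24B)&\text{(softplus)}.\end{cases}$$
*For the Sobolev kernel, $b$ and $C$ are bounded by polynomials in $B$. For the Laplace kernel on $[0,1]$, the result also holds with anchor $0$.*

The proof is in Appendix D. For the rest of this section, fix $K,h,B,C$ and the anchor $m$ as in Theorem 5.

---
**Algorithm 1** Pseudo Mirror Descent with Vanishing Weight Decay

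1. **Input:** step size $\eta$ and anchor $m$. Set $\lambda_j=2^{-j}$, $\theta=m$ and $j=0$.
2. Compute an estimate $g\in\mathcal H$ of $\nabla F(\theta)$ and set $d=g+\lambda_j(\theta-m)$.
3. If $\|d\|>\frac34\lambda_j$, update $\theta\leftarrow\theta-\eta d$.
4. Otherwise end stage $j$: output $x_j=h(\theta)$ and set $j\leftarrow j+1$.
5. Return to line 2.
---

Let $x^{(k)}$ be the value of $h(\theta)$ after $k$ passes through line 2. For the entropic mirror map, line 3 is the multiplicative rule $x\leftarrow x^{1-\eta\lambda_j}\exp(\eta\lambda_jm-\eta g)$. No projection is used.

**Assumption 1.** *We have $f^*=\inf f>-\infty$. The function $F$ is $C^2$, with $\|\nabla^2F\|\le L$ on $\{F\le F(m)+1\}$. The step size is $\eta=1/(L+1)$.*

**Assumption 2.** *The infimum $f^*$ is attained in $\mathcal Y_B$. If $h$ is the exponential, we also require that $K$ be the Sobolev kernel, or a finite block-diagonal sum of copies of it, and that $\int x\,d\nu$ be bounded on $\{x:f(x)\le F(m)\}$.*

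**Global convergence without a PL condition.**

**Theorem 7.** *Suppose Assumption 1 holds and $\|g-\nabla F(\theta)\|\le\lambda_j/4$ throughout each stage $j$.*

*(i) The output $x_j$ satisfies $f(x_j)\le\inf_{\mathcal Y_B}f+C\lambda_j$. It is reached within $11(F(m)-f^*)/(\eta\lambda_j^2)$ updates.*

*(ii) Under Assumption 2 there is a constant $D$ such that each stage $j$ starts with $G_{\lambda_j}(\theta)-f^*\le2D\lambda_j$. Moreover, $f(x^{(k)})-f^*=O(1/k)$.*

The proof is in Appendix E. Part (i) also handles competitors that vanish. Take softplus, the Sobolev kernel, and a $C^2$ objective that is bounded below and has bounded first and second derivatives. If $0\le y\in\mathcal H$ and $0<\varepsilon\le1$, then $y+\varepsilon\in\mathcal Y_B$ for $B=\|y\|+1/\varepsilon$. So the value $f(y)+O(\varepsilon)$, with $f$ extended by continuity, is reached in a number of steps polynomial in $\|y\|$ and $1/\varepsilon$.

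**Stochastic pseudo-gradients.** Suppose independent samples $\xi$ give unbiased estimates $\hat g(\theta,\xi)$ of $\nabla F(\theta)$ such that, for $\theta,\theta'\in\{F\le F(m)\}$,
$$\mathbb E\|\hat g(\theta,\xi)-\nabla F(\theta)\|^2\le\sigma^2,\qquad \mathbb E\|\hat g(\theta,\xi)-\hat g(\theta',\xi)\|^2\le\sigma^2\|\theta-\theta'\|^2.\tag{1}$$
We use the recursive estimator of Nguyen et al. [2017] and Fang et al. [2018]. At the start of stage $j$, let $g$ be an average over $N_j$ fresh samples. After each update $\theta\to\theta'$, add to $g$ the average of $\hat g(\theta',\xi)-\hat g(\theta,\xi)$ over $n_j$ fresh samples.

**Theorem 8.** *Suppose Assumptions 1 and 2 and condition (1) hold. Given $\varepsilon=2^{-J}$ and $\delta\in(0,1)$, set*
$$\delta_j=\delta2^{j-J-1},\qquad N_j=\Big\lceil\frac{32\sigma^2}{\delta_j\lambda_j^2}\Big\rceil,\qquad n_j=\Big\lceil\frac{384\sigma^2\eta D}{\delta_j\lambda_j}\Big\rceil .$$
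*With probability at least $1-\delta$, Algorithm 1 outputs $x_J$ after $O(\varepsilon^{-2}/\delta)$ samples, and $f(x_J)-f^*\le C\varepsilon$.*

This is the usual dependence on $\varepsilon$ in convex stochastic optimization. The proof is in Appendix F.

## 3 Global Guarantees for Hawkes Process Estimation

We observe independent paths of a $p$-dimensional linear Hawkes process on $[0,T]$, with $T\ge2$, an empty past and known base rates $\mu_1,\dots,\mu_p>0$. Triggering functions are supported on $[0,1]$. Let $\Omega=[0,1]\times\{1,\dots,p\}$ carry the block-diagonal Sobolev kernel. Each row of the triggering matrix is a nonnegative function on $\Omega$, and we assume its norm is at most $B$.

Fix a coordinate $i$ whose row $y^*$ lies in $\mathcal Y_B$, and let $N_i$ be its counting process. Define
$$X_tu=\sum_{\text{events }(\tau,j):\ 0<t-\tau\le1}u(t-\tau,j),\qquad \Lambda_t(x)=\mu_i+X_tx .$$
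The negative log-likelihood of one path for this row is the convex function
$$\ell(x)=\int_0^T\Lambda_t(x)\,dt-\int_0^T\log\Lambda_t(x)\,dN_i(t).$$

**Proposition 9.** *For the exponential and softplus links, $f=\mathbb E\ell$ and $\hat g=\nabla_\theta\,\ell(h(\theta))$ satisfy Assumptions 1 and 2 and condition (1), for suitable $L$ and $\sigma$.*

The proof is in Appendix G. Theorems 7 and 8 therefore apply to the mirror map and kernel that Yang et al. use for Hawkes processes. With a fixed data set, we can also control the estimation error.

**Theorem 10.** *Let $f$ be the average of $\ell$ over $n$ paths. Use softplus, the anchor of Theorem 5 and $\lambda=n^{-2/3}$. For each $\delta>0$ there are $C_\delta$ and $n_0$, uniform over the processes above, such that for $n\ge n_0$, with probability at least $1-\delta$,*
$$\|h(\theta)-y^*\|_2^2\le C_\delta\,n^{-2/3}\quad\text{for every }\theta\text{ with }\|\nabla G_\lambda(\theta)\|\le\lambda .$$
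*If $B>\sqrt p$, this rate is minimax optimal over $y^*\in\mathcal Y_B$.*

The proof is in Appendix H. The exponent is the classical one for a single derivative. What is new is that every stationary point attains it, however it was found.

## 4 Conclusion

For increasing links and universal kernels, penalized stationary points are near-optimal on all convex objectives exactly when the link is convex and log-concave and the kernel is Markov. Under the smoothness and attainment assumptions above, this yields global rates for pseudo mirror descent with decay. The Markov condition is restrictive, and our examples are one-dimensional or finite unions of intervals. By Theorem 2, it cannot be weakened without changing the estimator, the class of objectives or the guarantee. Non-monotone links such as $t^2$, and learning from a single Hawkes trajectory, are not covered here.

# Appendix

## A Calculus for Markov Kernels

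Write $\mathcal E_S(u,v)=u_S^\top A_Sv_S$, where $u_S$ is the restriction of $u$ to $S$. We use two standard facts [Aronszajn, 1950].

- A function $u$ lies in $\mathcal H$ if and only if $\sup_S\mathcal E_S(u,u)<\infty$, and the supremum is then $\|u\|^2$.
- For $u,v\in\mathcal H$, $\mathcal E_S(u,v)$ is the inner product of their projections onto $\operatorname{span}\{K(\cdot,s):s\in S\}$. It tends to $\langle u,v\rangle$ along the net of finite sets.

For a Markov kernel,
$$\mathcal E_S(u,v)=\sum_{i<j}c_{ij}(u_i-u_j)(v_i-v_j)+\sum_ic_iu_iv_i,\tag{2}$$
where $c_{ij}=-(A_S)_{ij}\ge0$ and $c_i\ge0$ is the $i$th row sum. The next lemma records the classical contraction and Stroock–Varadhan inequalities for such forms.

**Lemma 11.** *Let $K$ be Markov, $u\in\mathcal H$ and $\varphi(0)=\chi(0)=0$.*

*(i) If $\varphi$ is $l$-Lipschitz on an interval containing $0$ and the range of $u$, then $\varphi(u)\in\mathcal H$ and $\|\varphi(u)\|\le l\|u\|$.*

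*(ii) If $\varphi,\chi$ are locally Lipschitz and $\varphi'\ge(\chi')^2$ almost everywhere, then $\langle u,\varphi(u)\rangle\ge\|\chi(u)\|^2$.*

*Proof.* Both inequalities hold term by term in (2). For (ii), Cauchy–Schwarz gives $(s-t)(\varphi(s)-\varphi(t))\ge(\chi(s)-\chi(t))^2$, and $t=0$ handles the last sum. ∎

By density, some $u\in\mathcal H$ satisfies $u\ge1$, so $1=\min(u,1)\in\mathcal H$. Thus $\mathcal H$ is closed under locally Lipschitz maps and, by polarization, under products.

Now let $x=h(\theta)$, $y\in\mathcal H\cap\mathcal P$ and $r=\nabla G_\lambda(\theta)/\lambda$. The function $z=(x-y)/h'(\theta)$ lies in $\mathcal H$, and convexity of $f$ gives
$$f(x)-f(y)\le Df(x)[x-y]=\langle\nabla F(\theta),z\rangle=\lambda\langle r+m-\theta,z\rangle.\tag{3}$$

## B Proof of Theorem 2

The implication (b)$\Rightarrow$(c) follows from the density of $\bigcup_B\mathcal Y_B^\circ$.

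### B.1 Estimates for the Link

Suppose $h$ is convex and log-concave. Put
$$q=1/h',\qquad a=h/h',\qquad a_0=a(0),\qquad Q(t)=\int_0^tq .$$
Then $q$ is nonincreasing, $Q$ is concave, and $a'=1-hh''/h'^2\in[0,1]$.

Let $t+1\le s\le0$. Convexity and the bound $h'/h\ge1/a_0$ on $(-\infty,0]$ give
$$h'(t)\le h(t+1)\le e^{-(s-t-1)/a_0}h(s)\le a_0e^{-(s-t-1)/a_0}h'(s).$$
Equivalently,
$$q(s)\le a_0e^{-(s-t-1)/a_0}q(t).\tag{4}$$
In particular, $q$ grows at least exponentially at $-\infty$. Integrating (4), and using $q\le q(t)$ on $[t,t+1]$, gives $|Q(t)|\le a_1q(t)$ for $t\le0$, where $a_1=1+a_0^2$.

For $t\ge t_0\ge0$, the identity $q=a^2h'/h^2$ gives $Q(t)\le Q(t_0)+a(t)^2/h(t_0)$. Hence, for all real $t$ and all $t_0\ge0$,
$$|Q(t)|\le a_1q(t)+Q(t_0)+a(t)^2/h(t_0).\tag{5}$$

### B.2 Sufficiency: (a) Implies (b)

Let $y=K\psi\in\mathcal Y_B^\circ$ and $\alpha=a(\theta)-a_0$, so that $z=\alpha+a_0-yq(\theta)$. By (3) with $r=0$, it suffices to bound the following quantity by $Cb^2$, uniformly in $\theta$:
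$$\langle m_b-\theta,z\rangle=\langle m_b-\theta,\alpha\rangle+ba_0-b\int yq(\theta)\,d\nu+\langle\theta,yq(\theta)-a_0\rangle.\tag{6}$$
Since $a'\ge a'^2$, Lemma 11(ii) bounds the first term by $b\kappa\|\alpha\|-\|\alpha\|^2$.

We treat the last term by an argument in the style of Kato's inequality. Concavity gives $q(s)(s-t)\le Q(s)-Q(t)$. Since $y>0$, it follows that
$$(\theta_i-\theta_j)\big(y_iq(\theta_i)-y_jq(\theta_j)\big)\le(y_i-y_j)\big(Q(\theta_i)-Q(\theta_j)\big).$$
Also $tq(t)-Q(t)\le0$ and $y_i\ge1/B$, so
$$\theta_i\big(y_iq(\theta_i)-a_0\big)\le y_iQ(\theta_i)+C_1,\qquad C_1=\sup_t\Big\{\frac{tq(t)-Q(t)}B-a_0t\Big\}.$$
The expression in braces is nonpositive for $t\ge0$ and vanishes at $0$. For $t\le0$ it is at most $(t+a_1)q(t)/B-a_0t$, which tends to $-\infty$ as $t\to-\infty$. So $0\le C_1<\infty$.

Insert both inequalities into (2), use $\sum_ic_i\le\|1\|^2$, and pass to the limit in $S$:
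$$\langle\theta,yq(\theta)-a_0\rangle\le\langle y,Q(\theta)\rangle+C_1\|1\|^2\le B\int|Q(\theta)|\,d\nu+C_1\|1\|^2 .$$
Now apply (5) and $a(\theta)^2\le2a_0^2+2\kappa^2\|\alpha\|^2$. Choose $t_0\ge0$ with $h(t_0)\ge4B\kappa^2$. Then (6) is at most
$$b\kappa\|\alpha\|-\tfrac12\|\alpha\|^2+\Big(Ba_1-\frac bB\Big)\int q(\theta)\,d\nu+ba_0+C_2,$$
where $C_2$ depends only on $h,K,B$. For $b\ge b_0=a_1B^2\ge1$, this is at most $b^2\kappa^2/2+ba_0+C_2\le Cb^2$.

### B.3 Necessity: (c) Implies (a)

**A finite-dimensional inequality.** Let $y$ be matched, with anchor $m$ and constant $C$. We claim that for every finite $S=\{s_i\}$ and every $t\in\mathbb R^S$,
$$(t-m_S)^\top A_Sz\ge-C,\qquad\text{where } z_i=\frac{h(t_i)-y(s_i)}{h'(t_i)}.\tag{7}$$
Put $w=A_S(t-m_S)$ and $\theta=m+\sum_iw_iK(\cdot,s_i)$, so that $\theta_S=t$. For $\epsilon>0$, consider the objective
$$f(x)=\sum_i\Big[-\frac{w_i\xi_i}{h'(t_i)}+\epsilon\sqrt{\epsilon^4+\xi_i^2}\Big],\qquad \xi_i=x(s_i)-h(t_i).$$
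For any $\theta'\in\mathcal H$,
$$\|\theta'-m\|^2=(\theta'_S-m_S)^\top A_S(\theta'_S-m_S)+\|\Pi(\theta'-m)\|^2,\tag{8}$$
where $\Pi$ projects onto the functions vanishing on $S$. Thus $G_1$ is a function of $\theta'_S$ plus $\frac12\|\Pi(\theta'-m)\|^2$. At $\theta'_S=t$, that function has zero gradient and Hessian
$$A_S+\operatorname{diag}\big(h'(t_i)^2/\epsilon-w_ih''(t_i)/h'(t_i)\big).$$
For small $\epsilon$ this is positive definite, so $\theta$ is a strict local minimizer of $G_1$. Hence $C\ge f(h(\theta))-f(y)=-w^\top z+O(\epsilon)$. Letting $\epsilon\to0$ proves (7).

**The link.** Let $Z(t,c)=(h(t)-c)/h'(t)$. Suppose $Z(t_1,c)>Z(t_2,c)$ for some $t_1<t_2$ and $c>0$. Let $s$ be an accumulation point of $\Omega$. By (c), after perturbing $c$ we may assume that $c=y(s)$ for a matched $y$.

Take $S=\{s,s'\}$ with $s'\to s$, and $t=(t_1,t_2)$. The formula for a $2\times2$ inverse gives
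$$\det(K_S)\,(t-m_S)^\top A_Sz\ \longrightarrow\ K(s,s)(t_1-t_2)\big(Z(t_1,c)-Z(t_2,c)\big)<0 .$$
Since $\det K_S$ is positive and tends to $0$, this contradicts (7). Therefore
$$\partial_tZ=1-(h-c)h''/h'^2\ge0\qquad\text{for all }c>0 .$$
Letting $c\to\infty$ gives $h''\ge0$. Letting $c\to0$ gives $hh''\le h'^2$. So $h$ is convex and log-concave, and Section B.1 applies.

**The kernel.** Fix a matched $y$ and a finite $S$. Let $v\in\mathbb R^S$ satisfy $v_j<0$ and $v_j<v_i$ for all $i\ne j$. Take $t=\tau v$ with $\tau\to\infty$, so that $z_i=a(\tau v_i)-y(s_i)q(\tau v_i)$.

We have $a(\tau v_i)=O(\tau)$. By (4) and monotonicity of $q$, both $\tau$ and $q(\tau v_i)$ for $i\ne j$ are $o(q(\tau v_j))$. Hence $z/q(\tau v_j)\to-y(s_j)e_j$, where $e_j$ is the $j$th coordinate vector. Dividing (7) by $\tau q(\tau v_j)$ and taking the limit gives $(A_Sv)_j\le0$.

By continuity, this holds whenever $v_j\le0$ and $v_j=\min_iv_i$. The choice $v=e_i$ with $i\ne j$ gives $(A_S)_{ji}\le0$. The choice $v=(-1,\dots,-1)$ shows that row $j$ has a nonnegative sum. Thus $K$ is Markov. ∎

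## C Proof of Proposition 4

Rescale so that $k(0)=1$. Invertibility of the Gram matrices gives $|k(s)|<1$ for $s>0$, so $k'(s_3)<0$ for some $s_3\in(0,1)$. Take $s_1=0$ and $s_2=\delta$. Let $\beta_1,\beta_2$ be the weights of kernel interpolation at $s_3$ from $s_1,s_2$. Then
$$\beta_2=\frac{k(s_3-\delta)-k(\delta)k(s_3)}{1-k(\delta)^2}.$$
The numerator is $\delta|k'(s_3)|+o(\delta)$, and the denominator is positive and $o(\delta)$. Fix $\delta<s_3$ with $\beta_2>2$.

By (8), it suffices to work with $t=\theta_S\in\mathbb R^3$. Taking a Schur complement,
$$(t-m_S)^\top A_S(t-m_S)=P(t_1,t_2)+\rho^2,\qquad \rho=\gamma(t_3-\beta_0-\beta_1t_1-\beta_2t_2),$$
where $P\ge0$ is a coercive quadratic and $\gamma>0$, $\beta_0$ are constants. The reduced objective is $\frac12+W-h(t_3)+\frac12h(t_3)^2$, where
$$W=\tfrac12(h(t_1)-1)^2+\tfrac12h(t_2)^2+\tfrac\lambda2(P+\rho^2).$$
The choice $h(t_1)=1$, $t_2=\log\lambda$, $\rho=0$ shows that $\min W=O(\lambda\log^2\lambda)$.

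On the compact set $U=\{W\le\min W+\lambda\}$ we therefore have $t_1=O(1)$ and $e^{t_2}=O(\sqrt\lambda\,|\log\lambda|)$. We also have $\rho^2\le2$, because $t_3$ enters $W$ only through $\rho$. As $\beta_2>2$, it follows that $h(t_3)\le e^{t_3}=o(\lambda)$ uniformly on $U$.

A minimizer of the reduced objective over $U$ thus has $W=\min W+o(\lambda)$. For small $\lambda$ it lies in the interior of $U$, so it is a local minimizer. Along these points $h(t)\to(1,0,0)$, and $f\to1/2$. ∎

## D Proof of Theorem 5

**An inequality common to both links.** Put
$$v=\log y,\qquad w=v-\theta,\qquad \phi=e^{w/2}-1,\qquad R=1+B(B+\|1\|).$$
Lemma 11 gives
$$\|v\|\le B\|y-1\|\le R-1,\qquad \langle w,e^w-1\rangle\ge4\|\phi\|^2,\qquad \|e^w-1\|\le2(1+\|\phi\|_\infty)\|\phi\|,$$
where the last bound uses $e^w-1=2\phi+\phi^2$. Choose $b>0$ such that
$$R^2\|u\|_\infty^2\le\|u\|^2+b\|u\|_2^2\qquad\text{for all }u\in\mathcal H.\tag{9}$$
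If no such $b$ existed, there would be $u_n$ with $\|u_n\|_\infty=1$, $\|u_n\|\le R$ and $\|u_n\|_2\to0$. By Arzelà–Ascoli a subsequence would converge uniformly, contradicting the full support of $\nu$. For the Sobolev kernel, $\|u\|_\infty^2\le\|u\|_2^2+2\|u\|_2\|u'\|_2$, so $b=R^2+R^4$ works.

By (9) and $\phi^2\le e^w+1$,
$$R\|e^w-1\|\le R^2+2\|\phi\|^2+R^2\|\phi\|_\infty^2\le R^2+3\|\phi\|^2+b\int(e^w+1)\,d\nu .$$
Since $\|r\|\le1$, we have $\|v-r\|\le R$. Therefore
$$\begin{aligned}\langle r+m_b-\theta,1-e^w\rangle&=-\langle w,e^w-1\rangle+\langle v-r,e^w-1\rangle-b\int(e^w-1)\,d\nu\\&\le R^2+2b-\|\phi\|^2.\end{aligned}\tag{10}$$

**The exponential link.** Here $z=1-e^w$ and $\phi=\sqrt{y/x}-1$. So (3) and (10) prove the claim.

**The softplus link.** Here $q(t)=1+e^{-t}$, so
$$z=(1-e^w)+\alpha+\zeta,\qquad \alpha=a(\theta)-a_0,\qquad \zeta=a_0-1-y .$$
For $t\ge0$ we have $a'(t)=1-e^{-t}\log(1+e^t)\ge1-\log2\ge1/4$. Lemma 11 gives $\langle\theta,\alpha\rangle\ge\frac14\|\theta_+\|^2$ and $\|\alpha\|\le\|\theta\|$.

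Since $v\ge-\log B$, the negative part of $\theta$ is $\theta_-=(\max(w,-\log B)-v)_+$. Moreover, $\max(w,-\log B)=2\log\max(1+\phi,B^{-1/2})$ is a $2\sqrt B$-Lipschitz function of $\phi$ that vanishes at $0$. Hence $\|\theta_-\|\le2\sqrt B\|\phi\|+R$, and
$$\|\theta\|^2\le12B\big(\langle\theta,\alpha\rangle+\|\phi\|^2\big)+3R^2 .$$
Combining this with (10),
$$\langle r+m_b-\theta,z\rangle\le2R^2+2b-\frac{\|\theta\|^2}{12B}+(1+\|m_b\|)(\|\theta\|+\|\zeta\|)+\|\theta\|\|\zeta\| .$$
We have $\|m_b\|\le b\kappa$ and $\|\zeta\|\le B+\|1\|$. By Young's inequality, the right side is at most $C-\|\theta\|^2/(24B)$, with $C$ polynomial in $B$ and $b$. Now apply (3).

**The Laplace kernel with anchor $0$.** In this case $2\|u\|^2=u(0)^2+u(1)^2+\int(u'^2+u^2)$. Hence
$$\langle w,e^w-1\rangle-4\|\phi\|^2\ge\frac12\int\big[w(e^w-1)-4\phi^2\big]\ge b\int e^w-C_b ,$$
because $\frac12[t(e^t-1)-4(e^{t/2}-1)^2]-be^t$ is bounded below on $\mathbb R$. This surplus replaces the anchor term in (10), at the cost of a constant. The rest is unchanged. ∎

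## E Proof of Theorem 7

**Descent.** Suppose $G_{\lambda_j}(\theta)\le F(m)$ and an update is made. Then $\|d-\nabla G_{\lambda_j}(\theta)\|\le\lambda_j/4\le\|d\|/3$. So $\gamma(\tau)=G_{\lambda_j}(\theta-\tau d)$ satisfies $\gamma'(0)\le-\frac23\|d\|^2$.

As long as $\gamma\le F(m)+1$, Assumption 1 gives $\gamma''\le\|d\|^2/\eta$, and thus
$$\gamma(\tau)\le\gamma(0)-\Big(\frac{2\tau}3-\frac{\tau^2}{2\eta}\Big)\|d\|^2 .$$
By continuity, this bound persists on all of $[0,\eta]$. Each update therefore lowers $G_{\lambda_j}$ by at least
$$\eta\|d\|^2/6\ge\eta\lambda_j^2/11.\tag{11}$$
Halving $\lambda$ does not increase $G_\lambda(\theta)$. By induction, the current value stays in $[f^*,F(m)]$, which gives the update count in (i). At the end of stage $j$ we have $\|\nabla G_{\lambda_j}(\theta)\|\le\lambda_j$, so Theorem 5 completes (i).

**Bounded stage outputs.** Under Assumption 2, take $y$ to be a minimizer in $\mathcal Y_B$. Theorem 5 then gives $\Gamma\le C$ at the end of every stage. For softplus, this bounds $\|\theta\|$.

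For the exponential link, multiplication by the fixed function $y^{-1/2}$ is bounded on the Sobolev space. So $u=x^{-1/2}$ satisfies $\|u\|\le R_1$ for a constant $R_1$. On any one of the intervals, let $u$ attain its minimum $u_0$ at $s_0$. Then $u(s)^2\le2u_0^2+2R_1^2|s-s_0|$, and
$$\int_0^1x(s)\,ds\ge\frac1{2R_1^2}\log\Big(1+\frac{R_1^2}{2u_0^2}\Big).$$
The left side is bounded by Assumption 2, so $u_0$ is bounded away from zero. Lemma 11(i), applied to $u-1$, now bounds the norm of $\theta=-2\log u$.

**The rate.** In both cases there is $D\ge F(m)-f^*$ such that stage $j$ ends with $G_{\lambda_j}(\theta)-f^*\le D\lambda_j$. This $D$ does not depend on the estimates $g$. Hence every stage $j$ starts with a gap of at most $2D\lambda_j$. By (11), within stage $j$,
$$\#\{\text{updates}\}\le\frac{22D}{\eta\lambda_j},\qquad \sum\|\eta d\|^2\le12\eta D\lambda_j.\tag{12}$$
If pass $k$ belongs to stage $j$, then $k=O(2^j)$ and $f(x^{(k)})-f^*\le2D2^{-j}$. This proves (ii). ∎

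## F Proof of Theorem 8

Call an estimate in stage $j$ *accurate* if $e=g-\nabla F(\theta)$ satisfies $\|e\|\le\lambda_j/4$. Condition on a history in which all estimates of earlier stages were accurate.

Within stage $j$, the errors $e$ form a martingale, because each update is determined before its fresh samples are drawn. Stop this martingale at the first inaccurate estimate or at the end of the stage. All updates before the stopping time use accurate estimates, so they stay in $\{F\le F(m)\}$ and obey (12). In particular, the stopping time is bounded.

By orthogonality of martingale increments and (1), the stopped error satisfies
$$\mathbb E\|e\|^2\le\frac{\sigma^2}{N_j}+\frac{12\sigma^2\eta D\lambda_j}{n_j}\le\frac{\delta_j\lambda_j^2}{16}.$$
By Markov's inequality, stage $j$ contains an inaccurate estimate with probability at most $\delta_j$. Since $\sum_{j\le J}\delta_j<\delta$, the argument of Appendix E applies through stage $J$ with probability at least $1-\delta$. On that event, (12) bounds the number of samples by
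$$\sum_{j\le J}\Big(N_j+\frac{22Dn_j}{\eta\lambda_j}\Big)=O\Big(\sum_{j\le J}\frac{4^j}{\delta_j}\Big)=O(4^J/\delta).\qquad∎$$

## G Proof of Proposition 9

Let $N$ be the total number of events on a path. The total intensity is at most an affine function of the current count. Comparison with a linear birth process shows that all moments of $N$ are finite, uniformly over our class.

Write $\Lambda_t^*=\Lambda_t(y^*)$. Then
$$f(x)=\mathbb E\int_0^T\big(\Lambda_t(x)-\Lambda_t^*\log\Lambda_t(x)\big)\,dt ,$$
and $y^*$ minimizes the integrand pointwise. Use $\Lambda^*\log\Lambda\le\Lambda/2+\Lambda^*\log(2\Lambda^*)$, and keep only the contribution to $X_tx$ of events in $[0,1]$. This gives
$$f(x)\ge\tfrac12\min_j\mu_j\int x\,d\nu-C .$$
So $\int x\,d\nu$ is bounded on sublevel sets of $f$, and Assumption 2 holds.

Both links satisfy $0\le h''\le h'\le h$. Thus $|X_t(h'(\theta)u)|$ and $|X_t(h''(\theta)u)|$ are at most $\|u\|_\infty X_th(\theta)\le\|u\|_\infty\Lambda_t(h(\theta))$. Also $\int_0^TX_th(\theta)\,dt\le pN\int h(\theta)\,d\nu$. Consequently, the first two derivatives of $\theta\mapsto\ell(h(\theta))$ have norms at most
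$$CN\Big(1+\int h(\theta)\,d\nu\Big).$$
The integral is convex in $\theta$, so it is bounded on the convex hull of any sublevel set of $F$. Dominated convergence now gives Assumption 1 and unbiasedness. The mean value inequality and $\mathbb EN^2<\infty$ give (1). ∎

## H Proof of Theorem 10

Below, $c$ and $C$ denote positive constants depending only on $p,T,B$ and the base rates. We keep the notation $N$ and $\Lambda_t^*$ of Appendix G.

**A convex inequality.** Let $u=h(\theta)-y^*$. Lemma 11(i) gives $\|u\|\le\|\theta\|+C$, so Theorem 5 yields
$$f(y^*+u)-f(y^*)+c\lambda\|u\|^2\le C\lambda.\tag{13}$$
The left side is convex in $u$ and vanishes at $0$. So (13) also holds for $\tau u$ with $0\le\tau\le1$, and we can use the standard localization argument for convex M-estimators.

Give $\mathcal H$ the Hilbert norm $|u|_\lambda^2=\|u\|_2^2+\lambda\|u\|^2$. The interpolation inequality following (9) gives $\|u\|_\infty\le C\lambda^{-1/4}|u|_\lambda$. Hence $X_t$ has dual norm at most $CN\lambda^{-1/4}$.

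**The score.** The functional
$$D\ell(y^*)=\int_0^TX_t\,dt-\int_0^T\frac{X_t}{\Lambda_t^*}\,dN_i(t)$$
has mean zero and dual norm at most $CN^2\lambda^{-1/4}$. By independence, the expected squared dual norm of $Df(y^*)$ is at most $C\lambda^{-1/2}/n=C\lambda$.

**The curvature.** Let $M_t$ count the events strictly before $t$. For $s>-1$ we have $s-\log(1+s)\ge s^2/(2+2|s|)$. So if $\|u\|_\infty\le1$ and $y^*+u\in\mathcal P$, then
$$\ell(y^*+u)-\ell(y^*)-D\ell(y^*)[u]\ge H(u):=\int_0^T\frac{(X_tu)^2}{2\Lambda_t^*(\Lambda_t^*+M_t)}\,dN_i(t).$$
For $t\in[1,2]$, consider the event that exactly one point occurs before $t$, of type $j$ at time $\tau$. Its density in $\tau$ is bounded below, because the total intensity is bounded on that event. Therefore, for every $u\in\mathcal H$,
$$\mathbb EH(u)\ge\int_1^2\mathbb E\Big[\frac{(X_tu)^2}{2(\Lambda_t^*+M_t)}\mathbf 1\{M_t=1\}\Big]dt\ge c\|u\|_2^2 .$$
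With respect to $|\cdot|_\lambda$, the quadratic form $H$ has Hilbert–Schmidt norm at most $CN^3\lambda^{-1/2}$. Its average $\hat H$ over the $n$ paths thus satisfies
$$\mathbb E\|\hat H-\mathbb EH\|_{\rm HS}^2\le C/(n\lambda)\to0 .$$

**The upper bound.** By Markov's inequality, the following holds for large $n$ with probability at least $1-\delta$. For all $u\in\mathcal H$ with $\|u\|_\infty\le1$ and $y^*+u\in\mathcal P$, the left side of (13) is at least
$$c|u|_\lambda^2-C\sqrt{\lambda/\delta}\,|u|_\lambda .$$
For such $u$, inequality (13) forces $|u|_\lambda^2\le C\lambda/\delta$. It then also forces $\|u\|_\infty\le C\lambda^{1/4}/\sqrt\delta$, which is less than $1$ for large $n$.

If a solution of (13) had $\|u\|_\infty>1$, rescaling it to uniform norm $1$ would contradict this. So every solution satisfies $\|u\|_2^2\le C\lambda/\delta$.

**The lower bound.** Hold the other rows fixed. For $y,y'\in\mathcal Y_B$, the Kullback–Leibler divergence between the laws of one path is at most
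$$\mu_i^{-1}\,\mathbb E\int_0^T\big(X_t(y-y')\big)^2dt\le C\,\mathbb E[N^2]\,\|y-y'\|_2^2 .$$
Let $k=\lceil n^{1/3}\rceil$. Add to the constant function $1$ any subset of $k$ disjoint triangular bumps of width $1/k$ and height $\epsilon/k$. Since $\|1\|=\sqrt p<B$, all these functions lie in $\mathcal Y_B$ for small fixed $\epsilon$.

By the Varshamov–Gilbert bound [Tsybakov, 2009, Lemma 2.9], for $k\ge8$ we can select $M+1$ of them, with $M\ge2^{k/8}$, at pairwise squared distance at least $c\epsilon^2k^{-2}$. Their divergences over $n$ paths are at most $Cn\epsilon^2k^{-2}\le C\epsilon^2k$. For small $\epsilon$, this is at most $\frac1{16}\log M$.

Under this divergence bound, Theorem 2.5 of Tsybakov [2009] states that any estimator errs by at least half the minimal distance, under one of the hypotheses, with probability bounded below by an absolute constant. This gives the lower bound $cn^{-2/3}$. ∎
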